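# Sharp Costs for Dissolving a Jam at Critical Density in the LWR Model via Variable Speed Limits, and an Unbounded Gap to LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much can be gained over linear quadratic regulator (LQR) speed limit control of the Lighthill-Whitham-Richards (LWR) model with a triangular fundamental diagram, when the set point is the critical density. The quadratic cost is kept, but the model is not linearized. The initial disturbance is localized on a straight road that is long relative to the horizon $t_f$. First, on congested data, every feedback proportional to the local density error, with any bounded gain, costs at least the value predicted by the Riccati equation. Second, the nonlinear problem is solved in closed form for every piecewise constant disturbance, provided that there is no running state cost, the speed limit cannot exceed its nominal value, and $t_f$ exceeds an explicit threshold. The optimal control reaches the set point exactly, even with a finite terminal weight, and its cost decays as $t_f^{-2}$ instead of $t_f^{-1}$. Third, with a running state cost and a finite terminal weight, the optimal cost for a uniform jam of length $\ell\to0$ is asymptotic to an explicit multiple of $\ell^{4/3}$, while proportional feedback costs at least a multiple of $\ell$.

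## I. INTRODUCTION

A highway carries its largest flow at the critical density, but at that density a jam does not dissolve by itself. Vehicles join it as fast as they leave it, and it travels upstream unchanged. The LWR model [1], [2] with a triangular fundamental diagram reproduces this behavior.

Variable speed limits (VSL) can remove such a jam. The SPECIALIST algorithm [3] does so by reducing the flow that reaches the jam from upstream, and jam-absorption driving uses the same mechanism [4]. For the nonlinear LWR model, stabilizing VSL feedback laws were constructed in [5]. Optimal control by a spatially uniform speed limit was studied in [6], and optimal control of the flow through a single point was analyzed by Hamilton-Jacobi methods in [7].

Optimal control by a distributed speed limit has been approached through linearization. Building on [8], an infinite-horizon LQR whose input is the spatial derivative of the speed limit was designed in [9]. Block and Stockar [10] extended it to a finite horizon and to both traffic regimes. They solved the Riccati equation of each regime analytically and switched between the two gains according to the local density. Later work has treated density constraints [11] and pedestrian flow [12]. These works do not determine how far the linear design is from the optimum of the nonlinear model.

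This article answers that question at the critical density. This is the only set point at which small perturbations can lie in both regimes, and hence the only one at which both linearizations of [10] apply. The contributions are the following.

1. On congested data, no feedback of the form used in [9], [10] can beat the Riccati value on the nonlinear model, however it is tuned (Theorem 1).
2. With no running state cost, a capped speed limit and a long enough horizon, the nonlinear problem is solved exactly for piecewise constant mixed traffic (Theorem 2). For weak uniform jams, the limiting ratio to the Riccati value is found for every horizon, and it is always below one (Theorem 3).
3. With a running state cost, the optimal cost of a short uniform jam follows a four-thirds power law with a sharp constant (Theorem 4).

All results concern a localized disturbance on a long straight road. The optimal controls starve the jam from upstream, an idea due to [3], [4], and the proofs use the variational formulation of kinematic waves [13]. The new elements are the lower bounds, which allow arbitrary shocks and regime changes, and the controls that match them.

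Section II sets up the model. Section III proves the lower bounds and gives the exact solution. Section IV studies the dependence on the horizon and the weights, and Section V concludes.

## II. MODEL DESCRIPTION

### A. Lighthill-Whitham-Richards Model

As in [10], the density $\rho(z,t)$ and the VSL ratio $b(z,t)$ satisfy

$$
\frac{\partial\rho}{\partial t}+\frac{\partial\,(b f(\rho))}{\partial z}=0,\qquad f(\rho)=\min\{v\rho,\;w(\rho_{\max}-\rho)\}. \tag{1}
$$

The capacity is $q=v\rho_{\rm cr}=w(\rho_{\max}-\rho_{\rm cr})$, and $c=v+w$ is the relative speed of the two wave families. The state and the input are

$$
x=\rho-\rho_{\rm cr},\qquad u=\partial b/\partial z,
$$

so that $f=q+\min\{vx,-wx\}$. Positive and negative parts are written $x^+,x^-\ge0$.

Throughout, the initial state $x_0$ takes values in $[-q/v,q/w]$ and vanishes outside $[0,\ell]$. The road is a bounded interval $I$ of length $L$ with

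$$
I\supset[-ct_f,\;\ell+ct_f]. \tag{2}
$$

### B. Variable Speed Limits

A control $b\ge0$ is *admissible* if it is bounded, measurable in $t$, and Lipschitz in $z$ uniformly in $t$. It is extended outside $I$ by its boundary values, and (1) is solved on $\mathbb R$. This models inflow at the critical density and free outflow.

A constant $b$ has $u=0$ and only rescales time, so a large constant would flush the road at no control cost. A normalization is therefore needed. An admissible control is called *capped* if $b\le1$, and *anchored* if $b=1$ at the inlet, as in [11].

### C. Variational Formulation

Let $N_0$ be the function with $N_0'=-x_0$ and $\min N_0=0$. A *path* is a Lipschitz curve with $\dot\gamma=\nu(t)\,b(\gamma,t)$ for some measurable $\nu(t)\in[-w,v]$. The *action* of a path and the cumulative count are

$$
A_t[\gamma]=N_0(\gamma(0))+q\int_0^t b(\gamma(s),s)\,ds,\qquad N(z,t)=\min_{\gamma(t)=z}A_t[\gamma]. \tag{3}
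$$

Minimizers exist by compactness. Formula (3) is the standard representation of the kinematic wave solution [13], with $x=-\partial N/\partial z$. It is taken here as the definition of the solution of (1). Three elementary properties are used.

**(P1)** Along any path, $N(\gamma(t),t)-A_t[\gamma]$ starts at zero and is nonincreasing. Along a minimizer it is identically zero. This follows by concatenating paths.

**(P2)** Let $X_y$ be the congested characteristic, defined by $\dot X_y=-w\,b(X_y,t)$ and $X_y(0)=y$. These curves are strictly ordered and fill the domain. By comparison, a path that is weakly (strictly) to the right of $X_y$ at some time remains so afterwards.

**(P3)** Put $\eta=c\int_0^{t_f}\|u(\cdot,t)\|_\infty\,dt$. By Gronwall's inequality, two paths with the same $\nu$ never cross, and their distance changes by a factor of at most $e^\eta$. If $\gamma$ is a minimizer ending at $(z,t)$, and $\tilde\gamma$ has the same $\nu$ and ends at $(\tilde z,t)$, then

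$$
N(\tilde z,t)-N(z,t)\le-\int_{\gamma(0)}^{\tilde\gamma(0)}x_0\,dz+q\int_0^t\!\!\int_{\gamma(s)}^{\tilde\gamma(s)}u\,dz\,ds. \tag{4}
$$

In particular, $x$ is bounded and $N$ is Lipschitz.

## III. CONTROL FORMULATION

The cost of [10] is evaluated on the nonlinear model:

$$
J=\frac S2\|x(t_f)\|^2+\frac12\int_0^{t_f}\big(Q\|x(t)\|^2+R\|u(t)\|^2\big)\,dt. \tag{5}
$$

The norms are those of $L^2(I)$, with $Q\ge0$, $R>0$ and $0\le S\le\infty$. The value $S=\infty$ stands for the constraint $x(t_f)=0$.

At the critical density, both linearizations in [10] have input coefficient $-q$. On characteristics that reach $t_f$ inside the road, both Riccati equations reduce to

$$
-\dot p=Q-q^2p^2/R,\qquad p(t_f)=S.
$$

Write $p_0=p(0)$, understood as a limit if $S=\infty$. The linear theory predicts the optimal cost

$$
J_{\rm lin}=\tfrac12\,p_0\|x_0\|^2 .
$$

When $Q=0$ and $S>0$,

$$
p_0=\frac{\alpha R}{q^2t_f},\qquad \alpha=\Big(1+\frac{R}{Sq^2t_f}\Big)^{-1}\in(0,1]. \tag{6}
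$$

### A. Lower Bounds on Cells

A *cell* on $[0,t_1]$ is a region $\{\gamma(t)<z<X_y(t)\}$, where $\gamma$ is a minimizer on $[0,t_1]$ with $\gamma(t_1)<X_y(t_1)$. Its width $D=X_y-\gamma$ is positive by (P2). Define

$$
\beta(t)=\int_{\gamma(t)}^{X_y(t)}u\,dz,\qquad \mu(t)=A_t[\gamma]-A_t[X_y].
$$

Then $\mu(0)$ is the integral of $x_0$ over the base of the cell, and $\dot\mu=-q\beta$. Property (P1) and the Cauchy-Schwarz inequality give

$$
\int_\gamma^{X_y}x\,dz\ge\mu,\qquad \int_\gamma^{X_y}x^2\,dz\ge\frac{(\mu^+)^2}{D},\qquad \int_\gamma^{X_y}u^2\,dz\ge\frac{\beta^2}{D}. \tag{7}
$$

Since $\dot D=-w\,b(X_y,t)-\nu\,b(\gamma,t)$ with $-w\le\nu\le v$,

$$
v\beta-c\,b(X_y,t)\;\le\;\dot D\;\le\;-w\beta. \tag{8}
$$

The right inequality in (8) leads to the Riccati value. The left inequality leads to the smaller cost of acting upstream.

**Lemma 1.** *The part of $J$ accumulated in a cell on $[0,t_f]$ that lies in the road is at least $p_0(\mu(0)^+)^2/(2D(0))$.*

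*Proof.* Write $\mu_0=\mu(0)$ and $D_0=D(0)$, and assume $\mu_0>0$. By (8),
$$D\le D_0+(w/q)(\mu-\mu_0).$$
Also $w/q\le D_0/\mu_0$, because $x_0\le q/w$. Hence $D\le D_0$ when $\mu\le\mu_0$, and $D\le D_0\mu/\mu_0$ otherwise.

The function $\hat\mu=\min\{\mu^+,\mu_0\}$ therefore satisfies $(\mu^+)^2/D\ge\hat\mu^2/D_0$ and $\beta^2/D\ge\dot{\hat\mu}^2/(q^2D_0)$ almost everywhere. By (7), the cost in the cell is at least

$$
\frac1{2D_0}\Big[S\hat\mu(t_f)^2+\int_0^{t_f}\Big(Q\hat\mu^2+\frac R{q^2}\dot{\hat\mu}^2\Big)dt\Big].
$$

Adding $\frac{d}{dt}(p\hat\mu^2)$ to the integrand produces a perfect square, so the bracket is at least $p_0\mu_0^2$. The case $S=\infty$ follows by letting $S\to\infty$. ∎

**Lemma 2.** *Let $0<y_1\le\ell$, $0<t_1\le t_f$ and $\varepsilon>0$. There are $\sigma\in(0,y_1]$ and finitely many disjoint cells on $[0,t_1]$, all to the left of $X_{y_1}$, with the following properties.*

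- *One cell, called outer, has right side $X_\sigma$. Its left side starts in $(-\infty,0]$ and ends at $X_{(\sigma-\varepsilon)^+}(t_1)$.*
- *The bases of the other cells, called inner, partition $[\sigma,y_1]$.*

*Proof.* Start with $y=y_1$. Form the cell between $X_y$ and a minimizer ending at $X_{(y-\varepsilon)^+}(t_1)$. By (P2), this minimizer starts at some $y'\le(y-\varepsilon)^+$ and stays weakly to the right of $X_{y'}$. If $y'\le0$, stop and set $\sigma=y$. Otherwise repeat with $y'$ in place of $y$. Each repetition lowers $y$ by at least $\varepsilon$, so the process ends. ∎

For a fixed control, (P3) and (7) show that the outer cell satisfies

$$
D(t_1)=O(\varepsilon),\qquad q\int_0^{t_1}\beta\,dt\ \ge\ N_0(0)-N_0(\sigma)-O(\varepsilon). \tag{9}
$$

### B. Proportional Feedback for the Nonlinear Model

A control is *proportional* if $|u|\le K|x|$ almost everywhere along its trajectory, for some constant $K$. The gain $u/x$ may depend on position, time, regime, or the entire state. This includes the finite- and infinite-horizon laws of [10] with any finite weights, when they are applied as feedback to (1).

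**Theorem 1.** *If $x_0\ge0$, every capped or anchored proportional control satisfies $J\ge J_{\rm lin}$.*

*Proof.* The first step is to show that $x\ge0$. Let $\omega(t)=\|x^-(\cdot,t)\|_\infty$. Take $\gamma,\tilde\gamma$ as in (P3) with $\tilde z>z$, and put $F(s)=N(\tilde\gamma(s),s)-N(\gamma(s),s)$. Then $F(0)\le0$, and (P1) gives

$$
\dot F\le q\int_\gamma^{\tilde\gamma}u\,dz\le qK\int_\gamma^{\tilde\gamma}(x+2x^-)\,dz\le-qKF+2qKe^\eta(\tilde z-z)\,\omega .
$$

Integrating and taking the supremum of $F(t)/(\tilde z-z)$ yields $\omega(t)\le2qKe^\eta\int_0^t\omega\,ds$. Hence $\omega=0$, and $N(\cdot,t)$ is nonincreasing.

Next, every $X_y$ is a minimizer. A minimizer ending at $(X_y(t),t)$ lies weakly to the left of $X_y$, and it is within $O(\delta)$ of $X_y$ during $[t-\delta,t]$. Since $N$ is nonincreasing in $z$,

$$
N(X_y(t),t)\ge N(X_y(t-\delta),t-\delta)+q\int_{t-\delta}^tb(X_y,s)\,ds-O(\delta^2).
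$$

Summing over time steps and letting $\delta\to0$ gives $N(X_y(t),t)=A_t[X_y]$.

Moreover, $X_0(t)\ge-wt$. This is immediate for a capped control. For an anchored control, $N=N_0(0)+qt$ far upstream, so the monotonicity of $N$ gives $\int_0^tb(X_0,s)\,ds\le t$.

Any partition of $[0,\ell]$ into intervals $I_j$ therefore generates disjoint cells in the road, bounded by congested characteristics. By Lemma 1,
$$J\ge\frac{p_0}2\sum_j\frac1{|I_j|}\Big(\int_{I_j}x_0\,dz\Big)^2.$$
Refining the partition proves the claim. ∎

### C. Exact Finite-Horizon Optimal Control

In this subsection $Q=0$, $S>0$, and the controls are capped. Define

$$
m_1=N_0(0)=\max_y\int_0^yx_0\,dz,\qquad m_2=N_0(\ell)=\max_y\int_y^\ell(-x_0)\,dz .
$$

These are the two invariants that govern Lax's N-waves [14]. They measure the surplus and the deficit of vehicles that survive without control. Let $y_1\le y_2$ be the first and last zeros of $N_0$ in $[0,\ell]$.

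For a speed $a>0$ and $0\le m<qct_f/a$, set $\theta=am/(qct_f)$ and

$$
\Phi_a(m)=\frac{2Rc}{a^2}\big[-\ln(1-\theta)-\theta\big],\qquad \Phi_a'(m)=\frac{2Rm}{q^2t_f\,(ct_f-am/q)}. \tag{10}
$$

**Lemma 3.** *Let $m_1>0$ and $0\le m<qct_f/v$. For every capped control, the part of $J$ accumulated in $\{z<y_1\}$ is at least*

$$
\Phi_v(m)+\inf_{0<\sigma\le y_1}\Big[\Phi_v'(m)\big(m_1-m-N_0(\sigma)\big)+\frac{p_0N_0(\sigma)^2}{2(y_1-\sigma)}\Big], \tag{11}
$$

*where the last term is zero at $\sigma=y_1$.*

*Proof.* Apply Lemma 2 with $t_1=t_f$. Since $b\le1$, all cells lie in $[-ct_f,y_1]\subset I$. By Lemma 1 and the Cauchy-Schwarz inequality, the inner cells together cost at least the last term of (11).

In the outer cell, use the remaining time $s=t_f-t$ and put $G(s)=v\int_{t_f-s}^{t_f}\beta\,dt$. By (8) and (9),
$$D\le cs-G+O(\varepsilon).$$
With $\theta=vm/(qct_f)$, the function $k(s)=2\theta/(t_f-\theta s)$ satisfies $k'=k^2/2$. Hence

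$$
\frac{v^2\beta^2}{D}\ \ge\ 2kG'-k^2D\ \ge\ (2kG)'-cs\,k^2-O(\varepsilon).
$$

Integrate this inequality using
$$\int_0^{t_f}sk^2\,ds=4\Big[\frac{\theta}{1-\theta}+\ln(1-\theta)\Big],$$
and multiply by $R/(2v^2)$. The result is

$$
\frac R2\int_0^{t_f}\frac{\beta^2}D\,dt\ \ge\ \Phi_v(m)+\Phi_v'(m)\Big(q\int_0^{t_f}\beta\,dt-m\Big)-O(\varepsilon).
$$

Now apply (7) and (9), add the inner cells, and let $\varepsilon\to0$. ∎

The control that attains this bound is built as follows. With $a_1=v$, $a_2=w$ and $s=t_f-t$, let

$$
\beta_i(t)=\frac{2m_is}{qt_f^2},\qquad D_i(t)=cs-\frac{a_im_is^2}{qt_f^2},\qquad i=1,2.
$$

Define

$$
b^*(z,t)=\begin{cases}1-\beta_1(t),& z\le y_1-wt-D_1(t),\\ 1,& y_1-wt\le z\le y_2+vt,\\ 1-\beta_2(t),& z\ge y_2+vt+D_2(t),\end{cases} \tag{12}
$$

and interpolate linearly in $z$ across the two remaining zones. Both zones shrink to points at $t_f$.

**Theorem 2.** *Let $Q=0$ and $0<S\le\infty$. Suppose that, for some $h>0$,*

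$$
N_0(y)\ge h\,\operatorname{dist}(y,[y_1,y_2])\quad\text{for } 0\le y\le\ell, \tag{13}
$$

*and that, for $i=1,2$,*

$$
ct_f\ge y_2-y_1,\qquad qt_f\ge2m_i,\qquad ct_f\ge\frac{a_im_i}q+\frac{4m_i}{\alpha h}. \tag{14}
$$

*Then $b^*$ minimizes $J$ over all capped controls, it achieves $\rho(\cdot,t_f)\equiv\rho_{\rm cr}$, and*

$$
\min J=\Phi_v(m_1)+\Phi_w(m_2). \tag{15}
$$

Every piecewise constant $x_0$ with finitely many pieces satisfies (13) for some $h>0$. Condition (14) then holds for all large $t_f$.

*Proof. Lower bound.* Suppose $m_1>0$ and take $m=m_1$ in Lemma 3. By (13), the bracket in (11) is at least
$$N_0(\sigma)\big(p_0h/2-\Phi_v'(m_1)\big).$$
This is nonnegative by (6), (10) and (14). So the region $z<y_1$ costs at least $\Phi_v(m_1)$, which also holds trivially if $m_1=0$.

The reflection $z\mapsto\ell-z$, $x\mapsto-x$, $v\leftrightarrow w$ preserves (3), the cap and the cost. Hence the region $z>y_2$ costs at least $\Phi_w(m_2)$.

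*Attainment.* By (14), $0\le b^*\le1$, and in zone $i$

$$
|u|=\frac{\beta_i}{D_i}\le\frac{2m_i}{qt_f(ct_f-a_im_i/q)}\le\frac h{2qt_f}. \tag{16}
$$

Both zones lie in the road, and direct integration gives $\frac R2\int_0^{t_f}\beta_i^2/D_i\,dt=\Phi_{a_i}(m_i)$. It remains to show that $N(\cdot,t_f)\equiv qt_f$. Note that $q\int_0^{t_f}\beta_i\,dt=m_i$.

Straight lines from $y_1$ and $y_2$ with speeds in $[-w,v]$ have action $qt_f$. They reach all of $[y_1-wt_f,\,y_2+vt_f]$, because $y_2-y_1\le ct_f$.

The outer edge $g(t)=y_1-wt-D_1(t)$ of the first zone satisfies $\dot g=v(1-\beta_1)$. Also $g(0)\le0$, since (13) and (14) give $y_1\le m_1/h\le D_1(0)$. The leftward translates of $g$ are therefore paths with action $m_1+(qt_f-m_1)=qt_f$, and they reach every $z\le y_1-wt_f$. The right side is symmetric. Thus $N(\cdot,t_f)\le qt_f$.

Conversely, a path starting at $y$ stays in $[y-wt,\,y+vt]$. There are three cases up to reflection.

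- If $y\in[y_1,y_2]$, then $b^*=1$ along the path.
- If $y\le0$, then $N_0(y)=m_1$ and $b^*\ge1-\beta_1$ along the path.
- If $0<y<y_1$, then $N_0(y)\ge h(y_1-y)$, and (16) gives $b^*\ge1-h(y_1-y)/(2qt_f)$ along the path.

In each case the action is at least $qt_f$. ∎

Two features differ from the linear theory. The set point is reached exactly even though $S$ may be finite, and the optimal cost depends on $x_0$ only through $m_1$ and $m_2$. For fixed data and $t_f\to\infty$, on roads satisfying (2),

$$
\min J=\frac{R\,(m_1^2+m_2^2)}{q^2c\,t_f^2}\big(1+o(1)\big),\qquad J_{\rm lin}=\frac{R\,\|x_0\|^2}{2q^2\,t_f}\big(1+o(1)\big).
$$

If in addition $x_0\ge0$ is nonzero, then $m_2=0$ and $m_1^2\le\ell\|x_0\|^2$. By Theorem 1, every capped proportional control then exceeds the optimum by a factor of at least $(1-o(1))\,ct_f/(2\ell)$.

## IV. PARAMETER SENSITIVITY ANALYSIS

This section considers a uniform jam, with $x_0=h$ on $[0,\ell]$ and $0<h\le q/w$. Thus $N_0(y)=h(\ell-y)$ on $[0,\ell]$, $m_1=h\ell$, $m_2=0$ and $y_1=y_2=\ell$. The infimum of $J$ over the stated class of controls is denoted by $J^*$.

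### A. Impact of $t_f$ and $S$ on the Optimal Cost

A linear design might be expected to become optimal as the disturbance tends to zero. At the critical density this fails for every horizon.

**Theorem 3.** *Let $Q=0$ and $0<S\le\infty$, fix $\ell$ and $t_f$, and put $\Lambda=\alpha ct_f/(4\ell)$. Over capped controls,*

$$
\lim_{h\to0}\frac{J^*}{J_{\rm lin}}=\begin{cases}1-\Lambda/2,&\Lambda\le1,\\ 1/(2\Lambda),&\Lambda\ge1.\end{cases}
$$

*Proof.* Let $r_*=\min\{1,\Lambda\}$, so that the claimed limit is $r_*^2/(2\Lambda)+1-r_*$. By (6) and (10), as $h\to0$,

$$
\frac{\Phi_v(h\ell r)}{J_{\rm lin}}\to\frac{r^2}{2\Lambda},\qquad \frac{h\ell\,\Phi_v'(h\ell r)}{J_{\rm lin}}\to\frac r\Lambda .
$$

*Lower bound.* Lemma 3 with $m=h\ell r_*$ and $\sigma=\ell r$ gives

$$
\liminf_{h\to0}\frac{J^*}{J_{\rm lin}}\ge\min_{0\le r\le1}\Big[\frac{r_*^2}{2\Lambda}+\frac{r_*}\Lambda(r-r_*)+1-r\Big].
$$

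The bracket is constant in $r$ if $\Lambda\le1$ and decreasing otherwise. Its minimum is therefore its value at $r=r_*$.

*Upper bound.* Fix $0<\sigma<\ell r_*$. The part $[\sigma,\ell]$ of the jam is thinned in place, and the part $[0,\sigma]$ is starved from upstream.

Put $\delta=\alpha h(\ell-\sigma)/(qt_f)$. Let $b=1$ for $z\ge\ell-wt$, let $b=1-\delta$ on the line $X_\sigma(t)=\sigma-w(1-\delta)t$, and interpolate linearly in between. To the left of $X_\sigma$, let
$$b(z,t)=(1-\delta)\,b^*\big(z,(1-\delta)t\big),$$
where $b^*$ is the control (12) for the jam on $[0,\sigma]$ and the horizon $(1-\delta)t_f$. Since $4\sigma<ct_f$, Theorem 2 with $S=\infty$ applies to that problem for small $h$.

Paths that end to the left of $X_\sigma$ lie entirely to its left, and rescaling time preserves actions. By the proof of Theorem 2, $N(z,t_f)=A_{t_f}[X_\sigma]$ for all $z\le X_\sigma(t_f)$. In particular, $A_{t_f}[X_y]\ge A_{t_f}[X_\sigma]$ for $y\le\sigma$.

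For $y\ge\sigma$, the curves $X_y$ are straight, and
$$A_{t_f}[X_y]=qt_f+(1-\alpha)h(\ell-y)^+$$
is nonincreasing in $y$. A path ending at $X_y(t_f)$ starts at some $y'\le y$. Its action is at least $A_{t_f}[X_{y'}]$, because $b$ is nondecreasing in $z$. So every $X_y$ with $y\ge\sigma$ is a minimizer.

It follows that $x(t_f)=(1-\alpha)h(1+O(h))$ between $X_\sigma$ and $X_\ell$, and that $x(t_f)=0$ elsewhere. By (6), the strip between these curves costs

$$
\frac{h^2(\ell-\sigma)}2\Big[S(1-\alpha)^2+\frac{R\alpha^2}{q^2t_f}\Big](1+O(h))=\frac{p_0h^2(\ell-\sigma)}2\,(1+O(h)),
$$

where the terminal term is absent if $S=\infty$. The region to the left of $X_\sigma$ costs $\Phi_v(h\sigma)(1+O(h))$. Let $h\to0$ and then $\sigma\to\ell r_*$. ∎

Table I evaluates (15) for the fundamental diagram of [10], which has $v=72$ km/h, $\rho_{\rm cr}=15$ veh/km and $\rho_{\max}=150$ veh/km. The jam is 100 m long with density 20 veh/km, and the weights are $Q=0$ and $S=\infty$. Condition (14) holds for $t_f\ge19.5$ s. Condition (2) requires a longer road than the one simulated in [10].

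**Table I. Gain over the Riccati value.**

| $t_f$ [s] | $J_{\rm lin}/J^*$ | Lowest speed limit [km/h] | $ct_f$ [m] |
|---|---|---|---|
| 25 | 2.7 | 62.4 | 556 |
| 50 | 5.4 | 67.2 | 1111 |
| 75 | 8.2 | 68.8 | 1667 |
| 100 | 11.0 | 69.6 | 2222 |

### B. Impact of $Q$ and $R$ on the Optimal Cost

When $Q>0$, the jam is charged for as long as it survives. The gap is then unbounded even on a fixed road with a fixed horizon, under either normalization of the speed limit.

**Theorem 4.** *Fix $Q,R>0$, $0\le S<\infty$, $t_f$, $h$ and the road, and let $\ell\to0$. Over capped controls, and also over anchored controls,*

$$
J^*=\big(1+o(1)\big)\,\frac38\,Qh^2\ell\,\tau,\qquad \tau=\Big(\frac{12R\,\ell}{Qq^2c}\Big)^{1/3}. \tag{17}
$$

*Every proportional control in the same class therefore exceeds the optimum by a factor of at least $(1-o(1))\,4p_0/(3Q\tau)$, which grows as $\ell^{-1/3}$.*

*Proof.* The last statement follows from (17) and Theorem 1. Note that $\ell$ is a fixed multiple of $\tau^3$, and that $\tau<t_f$ for small $\ell$.

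*Lower bound.* It suffices to consider controls with $J\le Qh^2\ell\tau$. For these, $E=\iint u^2=O(\tau^4)$. All estimates below are uniform over such controls, apart from the $O(\varepsilon)$ term in (9), which is removed first.

Under either normalization $b\le1+\|u(\cdot,t)\|_{L^1}$, and

$$
d:=\int_0^\tau\|u(\cdot,t)\|_{L^1}\,dt\le\sqrt{L\tau E}=O(\tau^{5/2}).
$$

For $s>0$ and $z<X_0(s)$, define
$$\psi(z,s)=s+\frac{X_0(s)-z}{c},\qquad \Delta_t=\{\psi<t\}.$$
The set $\Delta_t$ has area $ct^2/2$.

Fix $t\le\tau$ and apply Lemma 2 on $[0,t]$ with $y_1=\ell$. All cells lie within $O(\tau)$ of the origin, and hence in the road. At time $s$, the outer cell lies between $X_0(s)-c(t-s)-cd$ and $X_0(s)+\ell+wd$.

The part of the outer cell outside $\Delta_t$ thus has area $O(\tau^{7/2})$. By the Cauchy-Schwarz inequality, the integral of $|u|$ over that part is $O(\tau^{15/4})=o(\ell)$. Hence (9) gives

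$$
h\sigma\le q\iint_{\Delta_t}|u|+o(\ell)+O(\varepsilon).
$$

On the inner cells, apply Lemma 1 with horizon $t$ and the auxiliary weights $(Q,R,S)=(0,1,1)$. This gives

$$
\|x(t)\|^2+E\ge\frac{h^2(\ell-\sigma)}{1+q^2t}.
$$

Eliminating $\sigma$ and letting $\varepsilon\to0$ yields, uniformly in $t\le\tau$,

$$
\|x(t)\|^2\ge h^2\ell-hq\iint_{\Delta_t}|u|-o(\ell).
$$

Integration over $0\le t\le\tau$ gives

$$
J\ge\frac{Qh^2\ell\tau}2+\iint_{\Delta_\tau}\Big[\frac R2u^2-\frac{Qhq}2(\tau-\psi)|u|\Big]-o(\ell\tau).
$$

The integrand is at least $-Q^2h^2q^2(\tau-\psi)^2/(8R)$, and $\iint_{\Delta_\tau}(\tau-\psi)^2=c\tau^4/12$. By the choice of $\tau$, the double integral is at least $-Qh^2\ell\tau/8$. This proves the lower bound.

*Upper bound.* Replace $X_0(s)$ by $-ws$ in the definitions of $\psi$ and $\Delta_t$, and take

$$
u=\frac{Qhq}{2R}(\tau-\psi)\ \text{ on }\Delta_\tau,\qquad u=0\ \text{ elsewhere}.
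$$

Set $b=1-\int_z^\infty u$ in the capped case and $b=1+\int_{-\infty}^zu$ in the anchored case. Then $0\le u=O(\tau)$, $b=1+O(\tau^2)$ and $\eta=O(\tau^2)$. The control cost is $Qh^2\ell\tau/8$, and

$$
U(t):=q\iint_{\Delta_t}u=h\ell\,(3r^2-2r^3),\qquad r=\min\{t/\tau,1\}.
$$

Suppose that $N(\cdot,t)$ is differentiable at $z$ with $x(z,t)>0$. Let $\gamma$ be a minimizer ending there, and let $y=\gamma(0)$.

If $z>X_y(t)$, take any $y'\ge y$ with $X_{y'}(t)<z$. The path $\min\{\gamma,X_{y'}\}$ also starts at $y$, and its action is no larger than that of $\gamma$ because $b$ is nondecreasing in $z$. Then $N(\cdot,t)\le N(z,t)$ just to the left of $z$, which contradicts $x(z,t)>0$.

Hence $\gamma=X_y$ by (P2). Letting $\tilde z\uparrow z$ in (4) shows that $0<y\le\ell$ and $x(z,t)\le he^\eta$.

On $[0,t']$ with $t'=\min\{t,\tau\}$, compare $X_y$ with the path of speed $vb$ that has the same endpoint. The two curves are within $O(\tau^3)$ of the sides of $\Delta_{t'}$. The integral of $qu$ between them is therefore $U(t)+O(\tau^5)$. Since $X_y$ is a minimizer and $N_0\le h\ell$,
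$$hy\ge U(t)-O(\tau^5).$$
The map $y\mapsto X_y(t)$ has Lipschitz constant at most $e^\eta$, so

$$
\int_{\mathbb R}(x^+)^2\,dz\le h^2\ell\,(1-3r^2+2r^3)+O(\tau^5),\qquad \int_{\mathbb R}x^+\,dz=O(\tau^3).
$$

For the negative part, (4) with $\tilde z>z$ gives $x^-=O(\tau^2)$. Evaluating (3) far upstream and far downstream gives
$$\int_{\mathbb R}x\,dz=h\ell-q\int_0^t\!\!\int u\,dz\,ds\ge0.$$
Thus $\int x^-\le\int x^+=O(\tau^3)$, and $\int(x^-)^2=O(\tau^5)$.

The running and terminal state costs together are therefore at most $Qh^2\ell\tau/4+O(\tau^5)$. Adding the control cost gives $J\le\frac38Qh^2\ell\tau+O(\tau^5)$. ∎

## V. CONCLUSIONS

The quadratic cost of [10] was minimized on the nonlinear LWR model, for a localized disturbance of the critical density on a long straight road. Feedback proportional to the local density error applies no input in the undisturbed traffic approaching a jam, and on congested data it cannot improve on the Riccati value. Acting on that traffic lowers the cost from order $t_f^{-1}$ to order $t_f^{-2}$ when $Q=0$ and the speed limit is capped. For a short uniform jam with $Q>0$, it lowers the cost from order $\ell$ to order $\ell^{4/3}$. The lower bounds show that neither the exponents nor the constants can be improved.

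No claim is made for other set points, for the circular road, or for time-varying inflow. An exact solution for $Q>0$, and for general data at horizons below the threshold (14), remains open.
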